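# The Frequentist Price of Bayes' Rule in RL: Tempering, Optimistic Priors, and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian algorithms for reinforcement learning (RL) maintain an exact posterior and are analyzed on average over their prior. Existing worst-case analyses of posterior sampling on general model classes alter the update by raising the likelihood to a power $\eta<1$. We determine what it costs to keep Bayes' rule. First, for $N$ models and adaptively collected data, the worst-case cumulative squared Hellinger error of posterior samples has order $\log N$ when $\eta<1$, $\log^2N$ when $\eta=1$, and $N^{1-1/\eta}\log N$ when $\eta>1$. Our bounds match uniformly across this transition. Second, we give a black-box reduction from frequentist to Bayesian regret. Any posterior-based algorithm with Bayesian regret at most $\sqrt{Cn}$, for all priors and horizons $n\le T$, has worst-case regret $O(\sqrt{CT\log N\log T})$ when it is run unchanged from one explicit prior. This covers posterior sampling, information-directed sampling and Bayes-optimal planning, and it extends to infinite classes and misspecified priors. Finally, the factor $\sqrt{\log N}$ is necessary: on a two-armed contextual problem, exact posterior sampling loses it under every full-support prior on the class.

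## 1 Introduction

Many exploration methods in RL are Bayesian. Posterior sampling acts optimally for a model drawn from the posterior (Thompson, 1933; Osband et al., 2013). Information-directed sampling (IDS) trades posterior regret against information (Russo & Van Roy, 2018). These methods have strong guarantees on average over the prior. For a single environment of prior mass $1/N$, such an average yields only a bound that is $N$ times larger.

A general worst-case theory has grown around the Decision-Estimation Coefficient (DEC) of Foster et al. (2021). Within it, Chen, Mei & Bai (2022) obtain unified algorithms for no-regret, PAC and reward-free learning from one estimator, Tempered Aggregation. It raises the likelihood to a power $\eta\le1/2$, and its samples have cumulative squared Hellinger error $O(\log N)$. The authors regard tempering as crucial, since the known guarantee at $\eta=1$ controls the posterior mixture and not its samples. Their analysis of posterior sampling also adds an optimistic term to every update, following Agarwal & Zhang (2022).

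Two questions remain. Is tempering needed, or is it an artifact of the proof? And can Bayesian algorithms inherit worst-case guarantees as they stand, with no new update rule and no separate analysis for each algorithm?

We answer both questions. Our contributions are as follows.

- We determine the worst-case estimation error for every $\eta\in[1/2,2]$, up to absolute constants (Section 3). Tempering saves exactly one factor of $\log N$, and any fixed $\eta>1$ makes the error exponential in $\log N$. The regret of posterior sampling undergoes the same transition.
- We show that tilting the prior once by the optimal value turns a Bayesian regret bound into a frequentist one (Section 4). The proof uses nothing about the algorithm or the model class beyond the Bayesian bound. Its dependence on $N$ is optimal.
- We obtain worst-case guarantees with the exact posterior for posterior sampling, IDS, the Bayes-optimal agent, and the three algorithms of Chen et al. (Section 5).

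**Related work** The tilted prior is due to Dann et al. (2021) and Zhong et al. (2022), who use it for tempered posterior sampling under eluder-type conditions. Appendix A discusses these and other earlier results.

## 2 Preliminaries

**Decision making with structured observations** Fix finite sets $\Pi$ of policies and $\mathcal O$ of observations. An observation, such as a trajectory of an MDP, includes a total reward $r\in[0,1]$. In episode $t$ the learner sees a context $x^t$, draws $\pi^t\sim p^t$, and observes $o^t\sim M^\star(x^t,\pi^t)$, with reward $r^t$. Unless stated otherwise, $M^\star$ belongs to a known model class $\mathcal M$.

The context is an arbitrary function of the history $h^t=(\pi^s,o^s)_{s<t}$. We call this function the *context strategy*. The setting of Chen et al. has a single context.

**Learning goals** Let $f^M(x,\pi)$ be the mean reward under $M$, and let $\pi_M$ be an optimal policy for $M$ in the current context. We assume that the optimal value $V_M=\max_\pi f^M(x,\pi)$ does not depend on $x$, which is automatic when there is one context. The frequentist regret is

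$$\mathbf{Reg}=\mathbb E\sum_{t=1}^T(V_{M^\star}-r^t).$$

We write $D_{\rm H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ and $u_\pm=\max\{\pm u,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $T\ge3$, and a finite class has $N=|\mathcal M|\ge3$ models.

### 2.1 Posteriors and complexity measures

Given a prior $\mu^1$ and $\eta>0$, the *$\eta$-posterior* is

$$\mu^{t+1}(dM)\propto\mu^t(dM)\,M(o^t\mid x^t,\pi^t)^\eta .$$

The case $\eta=1$ is the exact posterior. The cumulative error of posterior samples is

$$\mathbf{Est}=\mathbb E\sum_{t=1}^T\mathbb E_{\pi\sim p^t}\mathbb E_{M\sim\mu^t}D_{\rm H}^2\big(M(x^t,\pi),M^\star(x^t,\pi)\big).$$

The algorithm *$\eta$-posterior sampling* draws $M\sim\mu^t$ and plays $\pi_M$.

For problems with one context, we recall the DEC, the Explorative DEC and the posterior sampling coefficient as in Chen et al. With $D(M,\mu,\pi)=\mathbb E_{\bar M\sim\mu}D^2_{\rm H}(M(\pi),\bar M(\pi))$, they are

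$$\begin{aligned}
\mathrm{dec}_\gamma&=\sup_\mu\min_p\sup_M\ \mathbb E_{\pi\sim p}\big[V_M-f^M(\pi)-\gamma D(M,\mu,\pi)\big],\\
\mathrm{edec}_\gamma&=\sup_\mu\min_{p,p'}\sup_M\ \mathbb E_{\pi\sim p,\,\pi'\sim p'}\big[V_M-f^M(\pi')-\gamma D(M,\mu,\pi)\big],\\
\mathrm{psc}_\gamma&=\sup_{\mu,\bar M}\ \mathbb E_{M,M'\sim\mu}\big[V_M-f^{\bar M}(\pi_M)-\gamma D^2_{\rm H}(M(\pi_{M'}),\bar M(\pi_{M'}))\big].
\end{aligned}$$

## 3 Aggregation with and without Tempering

The answer to the first question is given by the function

$$\Phi_\eta(N)=N^{(1-1/\eta)_+}\cdot\log N\cdot\min\Big\{\log N,\ \frac1{|\eta-1|}\Big\}.$$

**Theorem 1** (Estimation at every temperature). *Let $\eta\in[1/2,2]$ and let $\mu^1$ be uniform on $N$ models. For every learner, context strategy and $T$, the $\eta$-posterior satisfies $\mathbf{Est}\lesssim\Phi_\eta(N)$.*

In particular, samples from the exact posterior have cumulative error $O(\log^2N)$. No bound on likelihood ratios is needed.

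**Lower bound** Define a class $\mathcal M_N$ with two arms and observations $(r,y)\in\{0,1\}^2$. A context lists three numbers $m_i(1),m_i(2),q_i\in[0,1]$ for each model $i$, subject to $\max_am_i(a)=1/2$. When arm $a$ is pulled in model $i$, the variables $r\sim\mathrm{Ber}(m_i(a))$ and $y\sim\mathrm{Ber}(q_i)$ are independent. Every model has optimal value $1/2$, so a failure on this class cannot be caused by a lack of optimism.

**Theorem 2** (Phase transition). *Let $\eta\in[1/2,2]$, and run $\eta$-posterior sampling on $\mathcal M_N$.*

1. *Under the uniform prior, $\mathbf{Reg}\lesssim\sqrt{T\Phi_\eta(N)}$ for every true model and context strategy.*
2. *Let $T\ge c_0N^{(1-1/\eta)_+}\log^2N$, where $c_0$ is an absolute constant. For every full-support prior on $\mathcal M_N$, some true model and context strategy give*
$$\mathbf{Reg}\gtrsim\sqrt{T\Phi_\eta(N)},\qquad \mathbf{Est}\gtrsim\Phi_\eta(N).$$

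For fixed $\eta$ in this range, the two theorems give the following orders.

| Update | Worst-case $\mathbf{Est}$ | Worst-case $\mathbf{Reg}$ on $\mathcal M_N$ |
|---|---|---|
| Tempered, $\eta<1$ | $\log N$ | $\sqrt{T\log N}$ |
| Exact, $\eta=1$ | $\log^2N$ | $\sqrt T\,\log N$ |
| Sharpened, $\eta>1$ | $N^{1-1/\eta}\log N$ | $\sqrt{TN^{1-1/\eta}\log N}$ |

The difference between the first two rows can decide whether learning occurs at all. When $\log N$ is a small multiple of $\sqrt T$, tempered sampling has regret $O(T^{3/4})$ and exact sampling has regret $\Omega(T)$.

**Proof overview** A likelihood ratio can accumulate only constant Hellinger error while it stays at one dyadic scale. At $\eta=1$, there are $\log N$ relevant scales for the weight of a model and $\log N$ scales for the total weight. The lower bound uses every pair of scales, by running knockout tournaments among wrong models whose mixture imitates the truth. The proofs are in Appendix C.

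## 4 Bayesian Algorithms with an Optimistic Prior

Accurate estimation alone does not give low regret when the optimal values differ. Suppose arm 1 always pays $1/2$, while arm 2 pays $1$ in the true model and $0$ in the other $N-1$ models. From the uniform prior, posterior sampling waits about $N$ episodes before trying arm 2 (cf. Zhang, 2022). We show that one change of prior removes this obstruction for every algorithm of the following kind.

**Definition 3** (Bayesian algorithm). A *Bayesian algorithm* is a map $\mathfrak A$ that chooses $p^t=\mathfrak A(\mu^t,x^t)$, where $\mu^t$ is the exact posterior. For $C\ge1$, it is *$C$-Bayesian* if, for every prior $\mu$, every context strategy and every $n\le T$, running it from $\mu$ with $M^\star\sim\mu$ gives

$$\mathbb E\sum_{t=1}^n(V_{M^\star}-r^t)\le\sqrt{Cn}.$$

The constant $C$ may depend on $T$. The class $\mathcal M$ may be any measurable family of models.

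> **Algorithm 1** (Optimistic-prior reduction)
>
> **Input:** a Bayesian algorithm $\mathfrak A$, a base prior $\nu$, and $\lambda>0$.
>
> 1. Set $\mu^1(dM)\propto e^{\lambda V_M}\nu(dM)$.
> 2. Run $\mathfrak A$ from $\mu^1$ for $T$ episodes.

**Theoretical guarantee** Let $P^M$ be the law of the history of Algorithm 1 in model $M$. Let $P$ be its law in the actual environment, which may be arbitrary and need not lie in $\mathcal M$. Put $V_{\max}=\sup_MV_M$.

**Theorem 4** (From Bayesian to frequentist regret). *Let $\mathfrak A$ be $C$-Bayesian. Suppose that $v\in\mathbb R$ and $L\ge1$ satisfy*

$$\mathbb E_P\log\frac{P(h^{T+1})}{\int_{\{V_M\ge v\}}P^M(h^{T+1})\,\nu(dM)}\le L.\tag{1}$$

*Then Algorithm 1 satisfies*

$$\mathbb E_P\sum_{t=1}^T(v-r^t)\le\frac{3TL}{\lambda}+17C\lambda\Big(2+\log\Big(1+\frac{\lambda(V_{\max}-v)}{L}\Big)\Big).$$

Condition (1) says that the models of value at least $v$ explain the data with excess log loss at most $L$. It holds in three standard situations.

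**Corollary 5.** *Let $\mathfrak A$ be $C$-Bayesian, $L\ge1$ and $\lambda=\sqrt{TL/(C\log T)}$. Algorithm 1 has $\mathbf{Reg}\lesssim\sqrt{CTL\log T}$ in each of the following cases.*

1. **(Prior mass)** *$\nu(\{M^\star\})\ge e^{-L}$. For a uniform base prior, one can take $L=\log N$.*
2. **(Infinite classes)** *For some $\varepsilon\ge0$, the set $U=\{M:\sup_{x,\pi}\mathrm{KL}(M^\star(x,\pi)\|M(x,\pi))\le\varepsilon^2\}$ satisfies $\log(1/\nu(U))+T\varepsilon^2\le L$.*
3. **(Misspecified prior)** *The regret is averaged over $M^\star\sim\rho$, where $\mathrm{KL}(\rho\|\nu)+\log(T+1)+1\le L$.*

*If all models have the same optimal value, then $\mu^1=\nu$, and in the first case $\mathbf{Reg}\lesssim\sqrt{CTL}$.*

The generic change-of-prior bound multiplies Bayesian regret by $\|d\rho/d\nu\|_\infty$ (Russo & Van Roy, 2014). With the tilt, this factor becomes $\sqrt{1+\mathrm{KL}(\rho\|\nu)}$, up to logarithms in $T$.

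**Lower bound** On $\mathcal M_N$, exact posterior sampling is $(4\log N)$-Bayesian (Appendix C.2). Corollary 5 therefore gives regret $O(\sqrt T\log N)$. By Theorem 2, no full-support prior on the class improves this order. The factor $\sqrt L$ in the reduction is thus unavoidable.

**Proof overview** A Bayesian bound that holds from every posterior forces the cumulative posterior regret to have an exponential tail under the prior mixture. In the actual environment, large posterior regret therefore produces evidence against that mixture. The tilt increases the amount of evidence required. However, while much evidence is still missing, the posterior overestimates the optimal value, and this surplus offsets the regret. Appendix D balances these effects on blocks of adaptively chosen length.

## 5 Instantiation: No-Regret, PAC and Reward-Free Learning

In this section there is one context, $\mathcal M$ is finite, and $\nu$ is uniform. For a posterior $\mu$ and $p\in\Delta(\Pi)$, define the posterior regret and the information gain by

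$$\delta(\mu,p)=\mathbb E_{M\sim\mu,\,\pi\sim p}[V_M-f^M(\pi)],\qquad I(\mu,p)=\mathbb E_{M\sim\mu,\,\pi\sim p}\,\mathrm{KL}\big(M(\pi)\,\|\,\mathbb E_{\bar M\sim\mu}\bar M(\pi)\big).$$

IDS plays a minimizer of $\delta(\mu,p)^2/I(\mu,p)$, with $0/0=0$.

**Proposition 6.** *Let $d\ge1$. Run Algorithm 1 with $\lambda$ as in Corollary 5, for $C=8d\log N$ and $L=\log N$.*

1. **(Posterior sampling)** *If $\mathrm{psc}_\gamma\le d/\gamma$ for all $\gamma>0$, exact posterior sampling has $\mathbf{Reg}\lesssim\sqrt{dT\log T}\,\log N$.*
2. **(IDS)** *If $\mathrm{dec}_\gamma\le d/\gamma$ for all $\gamma>0$, IDS satisfies the same bound.*
3. **(PAC learning)** *Suppose $\mathrm{edec}_\gamma\le d/\gamma$ for all $\gamma>0$. Run IDS on pairs of policies, executing both and counting only the second reward. After $T$ pairs, output one of the second policies uniformly at random. Its expected suboptimality is $\lesssim\sqrt{d\log T/T}\,\log N$.*

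Neu et al. (2024) considered it unlikely that algorithms based on the true posterior could guarantee worst-case regret in general. Part 2 shows that IDS can, from an explicit prior, on every finite class with DEC of order $1/\gamma$.

The reduction does not require an information-ratio analysis, as the next example shows.

**Example 7** (Bayes-optimal planning). Suppose the minimax regret of $\mathcal M$ is at most $\sqrt{Dn}$ at every horizon $n$, where $D\ge1$. Let $\mathfrak A$ maximize the Bayesian discounted reward across episodes, with discount factor $1-1/\lceil(DT^2)^{1/3}\rceil$. Algorithm 1 then achieves $\mathbf{Reg}\lesssim D^{1/3}T^{2/3}\sqrt{\log N\log T}$. ◇

**Example 8** (E2D without tempering). For any sequence of randomized estimators, Chen et al. (2022, Theorem D.4, (44) and (49)) bound the regret, PAC suboptimality and reward-free suboptimality of their three algorithms. In expectation, these bounds are

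$$T\,\mathrm{dec}_\gamma+\gamma\,\mathbf{Est},\qquad \mathrm{edec}_\gamma+\gamma\,\mathbf{Est}/T,\qquad \mathrm{rfdec}_\gamma+\gamma\,\mathbf{Est}/T.$$

Here $\mathrm{rfdec}_\gamma$ is their Reward-Free DEC, and in the last bound the estimated class consists of transition models. By Theorem 1, all three algorithms work with the exact posterior, with $\mathbf{Est}\lesssim\log^2N$. ◇

## 6 Conclusion

Exact Bayesian updating suffices for worst-case guarantees in RL, at a price of one factor of $\log N$ in estimation error and $\sqrt{\log N}$ in regret. These results concern unmodified Bayesian algorithms. They do not improve the rates of tempered ones.

Several limitations remain. Our bounds hold in expectation. The optimistic prior depends on $T$, and its posteriors may be hard to sample. When optimal values differ, we do not know whether the factor $\sqrt{\log T}$ is needed. Finally, the regret lower bound uses adaptive contexts, and we do not claim that it holds for every prior in problems with a single context.

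## A Related work

**Tempered and exact posteriors** Theorem 1 for fixed $\eta<1$ follows from standard arguments (Zhang, 2006; Bhattacharya et al., 2019; Chen et al., 2022). The new cases are $\eta\ge1$ and the window around $1$, together with the matching lower bound. Wrong models whose mixture imitates the truth underlie the inconsistency example of Barron et al. (1999), and our tournaments repeat this mechanism across scales. Poland & Hutter (2005) show that prediction with the posterior mode can be exponentially worse than prediction with the mixture.

Foster et al. (2023) prove that the DECs with mixture and randomized references are equivalent. Hence E2D can use the exact posterior *mixture* without an extra logarithm. That result does not control posterior samples. A different $\log^2N$ rate arises when offline estimators are converted into online ones (Foster et al., 2024).

**From Bayesian to frequentist guarantees** Bayesian bounds valid for every prior are available for many problems (Russo & Van Roy, 2016; Osband et al., 2013; Goo & Hong, 2026). Existing general constructions with frequentist guarantees either solve a new optimization problem in every round (Lattimore & György, 2021; Xu & Zeevi, 2023) or modify the posterior update (Zhang, 2022; Agarwal & Zhang, 2022; Neu et al., 2024). Known sensitivity bounds for unmodified algorithms depend polynomially on the inverse prior mass (Liu & Li, 2016) or require priors that are close in total variation (Simchowitz et al., 2021).

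**Optimistic priors** Biasing estimation toward models of high value goes back to Kumar & Becker (1982). Dann et al. (2021) and Zhong et al. (2022) use the tilt in Algorithm 1. What is new in Theorem 4 is that this tilt works with the exact likelihood, for any $C$-Bayesian algorithm, with no further structural condition.

## B Technical tools

The first lemma combines the moment bound of Khasminskii (1959) with the Donsker–Varadhan inequality.

**Lemma B.1.** *Let $X_1,\dots,X_n\ge0$ be adapted to a filtration $(\mathcal F_s)$, and let $B>0$. Suppose $\mathbb E_Q[\sum_{j\ge s}X_j\mid\mathcal F_s]\le B$ for every $s$. Then, for every law $P$,*

$$\mathbb E_P\sum_jX_j\le2B\big(\mathrm{KL}(P\|Q)+\log2\big).$$

*Proof.* Put $S=\sum_jX_j$. We have $S^k\le k!\sum_{j_1\le\dots\le j_k}X_{j_1}\cdots X_{j_k}$. Conditioning successively, starting with the last index, gives $\mathbb E_QS^k\le k!B^k$. Hence $\mathbb E_Qe^{S/(2B)}\le2$. Now apply $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$ with $Y=S/(2B)$. □

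The second lemma is the information-ratio argument of Russo & Van Roy (2016). When there are contexts, $\delta$ and $I$ are evaluated at the current one.

**Lemma B.2.** *We have $\mathbb E_{\pi\sim p}\mathbb E_{M,\bar M\sim\mu}D^2_{\rm H}(M(\pi),\bar M(\pi))\le2I(\mu,p)$. If a Bayesian algorithm on $N$ models always satisfies $\delta^2\le\Gamma I$, where $\Gamma\ge1$, then it is $(\Gamma\log N)$-Bayesian.*

*Proof.* For i.i.d. vectors $X,X'$ and any fixed vector $z$, we have $\mathbb E\|X-X'\|^2\le2\mathbb E\|X-z\|^2$. Take $X=\sqrt{M(\pi)}$ and $z=\sqrt{\mathbb E_{\bar M}\bar M(\pi)}$, and use $D_{\rm H}^2\le\mathrm{KL}$. For the second claim, the chain rule bounds the expected total information by $\log N$, and Cauchy–Schwarz finishes the proof. □

## C Proofs for Section 3

Label the models $1,\dots,N$, and let $\star$ be the true label. Define the *score*

$$s_i^t=\big(\mu^t(i)/\mu^t(\star)\big)^{1/\eta}.$$

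Thus $s_\star^t=1$ and $\mu^t(i)\propto(s_i^t)^\eta$. Episode $t$ multiplies $s_i^t$ by the likelihood ratio $R_i^t$ of its observation under model $i$ against the truth. With $e_i^t=\mathbb E_{\pi\sim p^t}D^2_{\rm H}(M_i(x^t,\pi),M^\star(x^t,\pi))$, we have

$$\mathbb E[R_i^t\mid h^t]\le1,\qquad \mathbb E\big[\sqrt{R_i^t}\mid h^t\big]=1-e_i^t/2.\tag{2}$$

### C.1 Proof of Theorem 1

**Lemma C.1.** *For every $b>0$ and every stopping time $\tau$, on the event $\{\tau\le T\}$,*

$$\mathbb E\Big[\sum_{t=\tau}^Te_i^t\,\mathbf 1\{b\le s_i^t<2b\}\ \Big|\ h^\tau\Big]\le\tfrac92\min\{1,s_i^\tau/b\}.$$

*Proof.* Let $\varphi(z)=z/(1+z)$. This function is increasing and concave, so $\varphi(s_i^t/b)$ is a nonnegative supermartingale by (2). For $z\ge1$ and $R\ge0$,

$$\varphi(zR)-\varphi(z)=\frac z{(1+z)^2}\Big[R-1-\frac{z(R-1)^2}{1+zR}\Big]\le\frac z{(1+z)^2}\cdot2(\sqrt R-1).$$

The inequality uses $z(\sqrt R+1)^2\ge1+zR$. For $z\in[1,2]$ we have $z/(1+z)^2\ge2/9$. By (2), the supermartingale therefore has drift at most $-2e_i^t/9$ whenever $b\le s_i^t<2b$. Sum over $t$ and use $\varphi(z)\le\min\{1,z\}$. □

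Let $Z_t=(\sum_i(s_i^t)^\eta)^{1/\eta}$, so that $Z_t\ge1$ and $Z_1=N^{1/\eta}$. For $0\le k\le\bar k:=\lfloor\log_2Z_1\rfloor$, let $\tau_k$ be the first time at which $Z_t<2^{k+1}$.

Given $t$, the index $k=\min\{\bar k,\lfloor\log_2Z_t\rfloor\}$ satisfies both $t\ge\tau_k$ and $Z_t\ge2^k$. Hence

$$\mathbf{Est}\le\sum_{k=0}^{\bar k}\mathbb E\sum_{t=\tau_k}^T\sum_i\min\{1,(s_i^t/2^k)^\eta\}\,e_i^t.\tag{3}$$

Fix $k$, condition on $h^{\tau_k}$, and put $z_i=s_i^{\tau_k}/2^k$. Write $\beta=(1-1/\eta)_+$ and $m=\min\{\log N,1/|\eta-1|\}\ge1$. Since $\|z\|_\eta\le2$, we have $\sum_iz_i^\eta\le4$ and $\sum_iz_i\le2N^\beta$. Applying Lemma C.1 at every dyadic scale bounds the $k$-th term of (3) by $18$ times

$$\sum_{b\in2^{\mathbb Z}}\sum_i\min\{1,b^\eta\}\min\{1,z_i/b\}.$$

We split this sum into three ranges.

- The scales $b<N^{-1/\eta}$ contribute at most $N\sum_bb^\eta\lesssim1$.
- The scales $b>1$ contribute at most $\sum_iz_i\le2N^\beta$.
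- There are $O(\log N)$ remaining scales. If $\eta\ge1$, they contribute at most $2N^\beta\sum_bb^{\eta-1}\lesssim N^\beta m$. If $\eta<1$, each nonzero summand equals $z_i^\eta\min\{(b/z_i)^\eta,(z_i/b)^{1-\eta}\}$. Summing these two truncated geometric series gives $O(z_i^\eta m)$ for each $i$, and $O(m)$ in total.

Each of the $O(\log N)$ terms in (3) is therefore $O(N^\beta m)$, which proves the theorem. □

### C.2 Proof of Theorem 2

**Upper bound** Fix a context, a distribution $\mu$ and a model $\bar M$. Let $p$ be the law of $\pi_M$ for $M\sim\mu$, and let $g_M=f^M-f^{\bar M}$. Since all optimal values equal $1/2$,

$$\tfrac12-\mathbb E_{a\sim p}f^{\bar M}(a)=\mathbb E_Mg_M(\pi_M)\le\sum_{a=1}^2\sqrt{p(a)\,\mathbb E_Mg_M(a)^2}\le\sqrt{2\,\mathbb E_{a\sim p}\mathbb E_MD_{\rm H}^2(M(a),\bar M(a))}.$$

Taking $\bar M=M^\star$ and summing over episodes shows that, for every prior,

$$\mathbf{Reg}\le\sqrt{2T\,\mathbf{Est}}.\tag{4}$$

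Part 1 now follows from Theorem 1. Averaging instead over $\bar M\sim\mu$ and using Lemma B.2 gives $\delta^2\le4I$. Exact posterior sampling is therefore $(4\log N)$-Bayesian, as claimed in Section 4.

By (4), it suffices to prove the regret bound in part 2.

**Step 1: two moves.** Let $K\ge1$ be an integer chosen later, and let $\Delta=1/(32\sqrt K)$. Unless stated otherwise, every model has reward means $(1/2,\,1/2-\Delta)$ and $q_i=1$. The true model always has these reward means. The context strategy can make either of the following moves in one episode.

- *Drop.* Take $q_\star=1$ and any other $q_i\in[0,1]$. Then $y=1$ surely, and each score $s_i$ is multiplied by $q_i$.
- *Toss.* Suppose the score vector is $s=\theta s'+(1-\theta)s''$, where $\theta\in(0,1)$ and $s',s''$ are nonnegative with $s'_\star=s''_\star=1$. Take $q_i=\theta s_i'/s_i$ whenever $s_i>0$. The scores become $s'$ if $y=1$ and $s''$ if $y=0$.

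Choose $\star$ to have the least prior mass, so that all scores start at $1$ or more. Let $n=\lfloor\log_2(N-1)\rfloor$. With one drop, give score $1$ to $2^n$ wrong models, called *rivals*, and score $0$ to the other wrong models.

**Step 2: tournaments.** Set $k=n$ if $\eta\le1$, and $k=\lceil n/\eta\rceil$ otherwise. We proceed through the levels $\alpha=1,2^{-1},\dots,2^{-\lfloor n/2\rfloor}$. Each level satisfies $2^n\alpha^\eta\ge1$, and it begins with every rival at score $\alpha$.

Divide the rivals into $2^{n-k}$ groups of size $2^k$, and process the groups one at a time. A group plays rounds $j=0,\dots,k-1$. At the start of round $j$, it has $2^{k-j}$ active members, each with score

$$b_j=\alpha(1+2^j)/2.$$

All other rivals have score at most $\alpha$. Split the active members into equal halves $G^+$ and $G^-$. Since $b_{j+1}+\alpha/2=2b_j$, a toss can raise one half to $b_{j+1}$ and lower the other to $\alpha/2$. The raised half stays active. After the last round, drop the survivor to $\alpha/2$. The level ends with all rivals at $\alpha/2$, as the next level requires.

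Call round $j$ *heavy* if $\omega_j:=2^{k+j(\eta-1)-n}\ge1/2$. For $\eta\le1$ we have $\omega_j=2^{-j(1-\eta)}$. For $\eta>1$ we have $\omega_j\ge2^{-(k-j)(\eta-1)}$. Each tournament therefore has at least $\frac12\min\{n,1/|\eta-1|\}$ heavy rounds.

The number of groups has order $N^{(1-1/\eta)_+}$. So the total number $J$ of heavy rounds and the total number $T_0$ of moves satisfy

$$\Phi_\eta(N)\lesssim J\le T_0\lesssim N^{(1-1/\eta)_+}\log^2N.$$

Choose $c_0$ so that $T\ge2T_0$, and set $K=\lfloor T/(2J)\rfloor\ge1$.

**Step 3: regret in a heavy round.** Before the toss of each heavy round, insert up to $K$ extra episodes. During these episodes the scores on $G^+$ and $G^-$ will be $\xi b_j$ and $(2-\xi)b_j$, with $\xi=1$ initially. As long as $|\xi-1|\le1/4$, set the mean of arm 2 to

$$\tfrac12\ \text{ on }G^+,\qquad \tfrac12-\Delta-\frac{\Delta\xi}{2-\xi}\ \text{ on }G^-.$$

For now, let the members of $G^+$ break their tie in favor of arm 2.

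A pull of arm 1 changes no score. A pull of arm 2 changes $\xi$ by $\xi\Delta/(1/2-\Delta)$ if $r=1$, and by $-\xi\Delta/(1/2+\Delta)$ if $r=0$. It changes the multiplier on $G^-$ by the opposite amount. The stated form of the scores is therefore preserved, and $\xi$ is a martingale with increments at most $3\Delta$ in absolute value.

By Kolmogorov's inequality, $\xi$ leaves $[3/4,5/4]$ within $K$ steps with probability at most $144\Delta^2K<1/2$. The expected number of extra episodes is thus at least $K/2$. When they end, $\xi\in(1/2,3/2)$, so $\alpha/2<\xi b_j<b_{j+1}$. The toss of Step 2 is therefore still possible, with a suitable $\theta$.

In each extra episode, measure the weights $s_i^\eta$ in units of $2^n\alpha^\eta$. Since $\alpha2^{j-1}\le b_j\le\alpha2^j$ and $\eta\le2$:

- $G^+$ has weight at least $\frac12(3/8)^2\omega_j$;
- the active members together have weight at most $2\omega_j$;
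- all other models, including the truth, have weight at most $2$.

As $\omega_j\ge1/2$, the posterior mass of $G^+$ exceeds $1/100$. Each extra episode thus has conditional expected regret at least $\Delta/100$. The construction uses at most $T_0+JK\le T$ episodes, and every other episode has nonnegative expected regret. Hence

$$\mathbf{Reg}\ge J\cdot\frac K2\cdot\frac\Delta{100}\gtrsim J\sqrt K\gtrsim\sqrt{T\Phi_\eta(N)}.$$

**Step 4: removing ties.** Regard the strategy above as a fixed function of the history. In each extra episode, lower the mean of arm 1 on $G^+$ by $\iota>0$. Every model now has a unique optimal arm, and the true model is unchanged. There are finitely many histories, and on each possible one the posterior is continuous in $\iota$, because the truth has positive weight. As $\iota\downarrow0$, the regret converges to the value bounded in Step 3. A sufficiently small $\iota$ completes the proof. □

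## D Proofs for Section 4

### D.1 Proof of Theorem 4

Unmarked expectations are under $P$. Define the following measures on histories:

$$Q_\nu=\int P^M\,\nu(dM),\qquad Q_+=\int_{\{V_M\ge v\}}P^M\,\nu(dM),\qquad \widetilde Q=\int e^{\lambda(V_M-v)}P^M\,\nu(dM).$$

The normalization $Q$ of $\widetilde Q$ is the law of the history when $M^\star\sim\mu^1$. We have $Q_+\le\widetilde Q$, so (1) ensures that the posterior is defined $P$-almost surely. Put

$$u_t=\log\frac{\widetilde Q(h^t)}{P(h^t)},\qquad w_t=L+(u_t)_+,\qquad \kappa_{t,s}=\mathbb E[u_t-u_s\mid h^t]\quad(s\ge t).$$

The quantity $\kappa_{t,s}$ is the KL divergence of $P$ from $Q$ for the conditional law of $h^s$ given $h^t$. It is nonnegative and nondecreasing in $s$.

**Step 1: a potential.** Let $g_t=\log(P(h^t)/Q_+(h^t))$, so that $g_t\ge-u_t$. The log-sum inequality and (1) give $\mathbb Eg_t\le L$. Also $\mathbb E(g_t)_-\le\mathbb Ee^{-g_t}\le1$. Therefore

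$$\mathbb E(u_t)_-\le\mathbb E(g_t)_+\le L+1\le2L.\tag{5}$$

Define $\psi(u)=\log(1+u/L)$ for $u\ge0$ and $\psi(u)=u/L$ for $u<0$. This function is concave, with $\psi'(u_t)=1/w_t$. Hence

$$\kappa_{t,s}/w_t\le\mathbb E[\psi(u_t)-\psi(u_s)\mid h^t].\tag{6}$$

Since $u_1\le\lambda(V_{\max}-v)$, inequality (5) gives

$$\psi(u_1)-\mathbb E\psi(u_{T+1})\le\Lambda:=2+\log\big(1+\lambda(V_{\max}-v)/L\big).\tag{7}$$

**Step 2: optimism.** Let $\bar V_t=\mathbb E_{M\sim\mu^t}V_M$. By Jensen's inequality,

$$e^{\lambda(v-\bar V_t)}\le\mathbb E_{M\sim\mu^t}e^{-\lambda(V_M-v)}=\frac{Q_\nu(h^t)}{\widetilde Q(h^t)}=\frac{Q_\nu(h^t)}{P(h^t)}\,e^{-u_t}.$$

We have $\mathbb E\log(Q_\nu(h^t)/P(h^t))\le0$ and $-u_t=L-w_t+(u_t)_-$. Together with (5), these give

$$\mathbb E[v-\bar V_t]\le(3L-\mathbb Ew_t)/\lambda.$$

Write $\delta_t=\bar V_t-\mathbb E_Q[r^t\mid h^t]\in[0,1]$ for the posterior regret, and $\zeta_t=\mathbb E_Q[r^t\mid h^t]-\mathbb E[r^t\mid h^t]$ for the prediction error. Then

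$$\mathbb E\sum_t(v-r^t)\le\frac{3TL}\lambda+\mathbb E\sum_t\Big(\zeta_t-\frac{w_t}{2\lambda}\Big)+\mathbb E\sum_t\Big(\delta_t-\frac{w_t}{2\lambda}\Big).\tag{8}$$

**Step 3: prediction error.** By Pinsker's inequality and AM–GM,

$$\zeta_t\le\sqrt{\kappa_{t,t+1}/2}\le\frac{w_t}{2\lambda}+\frac{\lambda\kappa_{t,t+1}}{4w_t}.$$

By (6) and (7), the first sum on the right of (8) is at most $\lambda\Lambda/4$.

**Step 4: posterior regret.** Partition the episodes into consecutive blocks. A block starting at $t$ has length $\lceil8C\lambda^2/w_t^2\rceil$, except that the last block is cut off at $T$. Fix a block and condition on $h^t$. This determines its actual length $n$. Write $w=w_t$ and $\kappa=\kappa_{t,t+n}$.

If $8C\lambda^2\le w^2$, then $n=1$ and $w/(2\lambda)\ge1\ge\delta_t$. Such a block contributes at most $0$ to the last sum in (8).

Otherwise $n\le16C\lambda^2/w^2$. Under $Q$, the interaction after any history $h^s$ is a run of $\mathfrak A$ from the prior $\mu^s$, with $M^\star\sim\mu^s$. Definition 3 therefore gives

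$$\mathbb E_Q\Big[\sum_{j=s}^{t+n-1}\delta_j\ \Big|\ h^s\Big]\le\sqrt{Cn}\qquad\text{for every }s\text{ in the block}.$$

By Lemma B.1, the conditional mean of $\sum_s\delta_s$ under $P$ is at most $2\sqrt{Cn}(\kappa+\log2)$. By Jensen's inequality, $\mathbb E[w_s\mid h^t]\ge L+(u_t-\kappa)_+\ge w-\kappa$ throughout the block. The block thus contributes at most

$$\kappa\Big(2\sqrt{Cn}+\frac n{2\lambda}\Big)+\Big[2(\log2)\sqrt{Cn}-\frac{nw}{2\lambda}\Big].$$

Since $w\ge1$, the first term is at most $16C\lambda\kappa/w$. For a block that is not cut off, $nw/(2\lambda)\ge\sqrt{2Cn}$, so the bracket is nonpositive. For the last block, maximizing over $n$ bounds the bracket by $2(\log2)^2C\lambda/w\le C\lambda$.

The block boundaries are stopping times, so (6) telescopes over them. By (7), the last sum in (8) is at most $16C\lambda\Lambda+C\lambda$. Since $C\ge1$ and $\Lambda\ge2$, the two sums together are at most $17C\lambda\Lambda$. □

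### D.2 Proof of Corollary 5

We may assume $L\le T$, since the claim is otherwise trivial. Then $\lambda\le T$, and $\Lambda\lesssim\log T$ in every application below.

In case 1, take $v=V_{M^\star}$. Then $Q_+\ge e^{-L}P$, which gives (1). If all optimal values are equal, the algorithm does not depend on $\lambda$, and $\Lambda=2$. We may then apply Theorem 4 with $\lambda=\sqrt{TL/C}$.

In case 2, take $v=V_{M^\star}-\varepsilon$. Pinsker's inequality gives $V_M\ge v$ on $U$. By convexity and the chain rule for KL divergence, the left side of (1) is at most $\log(1/\nu(U))+T\varepsilon^2$. Replacing $v$ by $V_{M^\star}$ costs $T\varepsilon\le\sqrt{TL}$.

In case 3, let $\rho_j$ be $\rho$ conditioned on the event $\lfloor TV_M\rfloor=j$, and let $a_j$ be the probability of this event. For each $j$ with $a_j>0$, apply Theorem 4 with

$$P=\int P^M\rho_j(dM),\qquad v=j/T,\qquad L_j=1+\mathrm{KL}(\rho_j\|\nu).$$

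Condition (1) follows from the log-sum inequality. Moreover,

$$\sum_ja_jL_j=1+\mathrm{KL}(\rho\|\nu)+\sum_ja_j\log(1/a_j)\le L.$$

Average the resulting bounds over $j$. Rounding the values adds at most $1$ to the regret. □

## E Proofs for Section 5

### E.1 Proof of Proposition 6

By Lemma B.2 and Corollary 5, it suffices to show that $\delta^2\le8dI$ at every posterior $\mu$.

For posterior sampling, average the inequality defining $\mathrm{psc}_\gamma$ over $\bar M\sim\mu$. Lemma B.2 gives $\delta\le2\gamma I+d/\gamma$ for all $\gamma>0$, and hence $\delta^2\le8dI$.

For IDS, average the inequality defining $\mathrm{dec}_\gamma$ over $M\sim\mu$. This gives

$$\sup_{\gamma>0}\min_p\big\{\delta(\mu,p)-2\gamma I(\mu,p)-d/\gamma\big\}\le0.$$

The objective is concave in $\gamma$ and linear in $p$, and $p$ ranges over a compact simplex. By Sion's minimax theorem, a single $p$ works for all $\gamma$. This $p$ satisfies $\delta^2\le8dI$, and therefore so does the choice made by IDS.

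For PAC learning, treat a pair of episodes as one decision. Optimal values are unchanged. The Hellinger distance for the pair is at least that for its first episode, so the DEC of the paired problem is at most $\mathrm{edec}_\gamma$. Apply part 2 and divide by $T$. □

### E.2 Proof of Example 7

Let $n=\lceil(DT^2)^{1/3}\rceil$. The discounted planning problem is an MDP whose state is the posterior and whose action set is finite. It therefore has a stationary optimal policy $\mathfrak A$, which also minimizes the discounted Bayesian regret.

Restarting a minimax learner every $n$ episodes gives discounted regret at most $\sqrt{Dn}/(1-e^{-1})$ from any prior. The same bound then holds for $\mathfrak A$. Posterior regrets are nonnegative and $(1-1/n)^{n-1}\ge e^{-1}$. Hence the Bayesian regret of $\mathfrak A$ over $n$ episodes is at most $B=5\sqrt{Dn}$, again from any prior.

Over $m\le n$ episodes, its Bayesian regret is at most $\min\{m,B\}\le\sqrt{Bm}$. Over $m\in(n,T]$ episodes, it is at most $B\lceil m/n\rceil\le(2B/n)\sqrt{Tm}$. Thus $\mathfrak A$ is $C$-Bayesian with

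$$C=\max\{B,\ 4B^2T/n^2\}\lesssim D^{2/3}T^{1/3},$$

and Corollary 5 gives the claim. □
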